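# Identifiability of Symmetric Source Mixtures with an Unknown Gain in Every Snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study noise-free square mixtures of independent sources in which every snapshot is multiplied by its own unknown nonzero scalar. Nothing is assumed about these gains, and the sources need only have a finite moment of some positive order. For three or more complex sources whose laws are invariant under multiplication by $j$, as those of QAM and circular signals are, we prove that the mixing matrix is identifiable within this class, up to scaling and permutation, if at most one source has Rayleigh amplitude. The same holds for five or more symmetric real sources of which at most one is Gaussian. Counterexamples show that two complex or three real sources do not suffice and that symmetry cannot be dropped. The case of four real sources is left open. Under the complex-case assumptions, we also give an estimator with error $O(N^{-1/2}+\varepsilon)$ from $N$ snapshots of which a small fraction $\varepsilon$ are outliers, uniformly over the gains and the mixing matrix.

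## 1 Introduction

We consider blind source separation from the measurements

$$x(k)=\alpha(k)\,A\,s(k),\qquad k=1,\dots,N, \tag{1}$$

where $A$ is an invertible $(m\times m)$ matrix, the $s(k)$ are independent copies of a vector $s$ with independent entries, and the $\alpha(k)$ are unknown nonzero scalars. The gains may depend on one another and on the sources in any way. They can represent common fading, oscillator phase noise, automatic gain control, impulsive multiplicative disturbances, or the normalization of each data vector.

This model takes two features of the robust complex FastICA algorithm of Chao and Douglas [1] to their limit. Like the algorithm of Bingham and Hyvärinen [2], theirs uses a cost that depends only on output amplitudes, and so it ignores the common phase of a snapshot. In addition, their Huber cost reduces the influence of a snapshot's size. They show that, for a source whose squared amplitude is not exponentially distributed, each of two factors in their local stability condition is nonzero for some threshold. Behind this lies a more basic question. If both the phase and the size of every snapshot are discarded, is the mixing matrix still determined?

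The classical identifiability theorems [3,4] do not answer this question. They rest on the Darmois–Skitovich theorem, which needs independent coordinates, and the gains destroy independence. For elliptical distributions, Tyler [5] showed that directions suffice to estimate the shape matrix. In (1), this provides at most a whitening transformation. Letac [6] characterized the Gaussian law by uniformity of direction, and Kotlarski [7] recovered the laws of three independent variables from their ratios. Neither result involves an unknown basis. The closest work that we know of concerns dependent sources. Kawanabe and Müller [8] give estimating functions for sources with dependent variances. Mesters and Zwiernik [9] identify $A$ from moment or cumulant tensors having the zero pattern of sign symmetry, under a genericity condition on the tensor.

In this paper, we prove identifiability theorems for (1) that need no genericity condition, no densities and no finite variance. For at least three complex sources with quarter-turn symmetry, the only obstruction is the exponential law of the squared amplitude that appears in [1]. For at least five symmetric real sources, the only obstruction is the Gaussian law. Thus, under these assumptions, arbitrary snapshot gains cause no ambiguity beyond the usual scaling and permutation. We then derive an error bound for a gain-invariant estimator and give examples that delimit the results.

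## 2 Mixtures with Unknown Snapshot Gains

Let $\mathbb F$ be $\mathbb C$ or $\mathbb R$. Put $\omega=j=\sqrt{-1}$ in the first case and $\omega=-1$ in the second. We call $s\in\mathbb F^m$ *admissible* if its entries are independent and, for each $i$,

- $s_i$ is not almost surely zero;
- $\omega s_i$ has the same law as $s_i$;
- $E\{|s_i|^p\}<\infty$ for some $p>0$.

Discrete sources and sources with an atom at zero are allowed. We call a complex source *Rayleigh* if $|s_i|^2$ is exponentially distributed. The five test distributions of [1] are all admissible, and none is Rayleigh.

For random vectors $u$ and $u'$, write $u\sim u'$ if $E\{\phi(u)\}=E\{\phi(u')\}$ for every bounded Borel function $\phi$ satisfying $\phi(\alpha x)=\phi(x)$ for all $\alpha\ne0$. Two models $(A,s)$ and $(A',s')$ can produce the same data distribution in (1), for some choice of gains, exactly when

$$As\sim A's'. \tag{2}$$

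Given (2), put $C=A'^{-1}A$. We say that source $i$ is *identified* if some entry $c_{li}$ is the only nonzero entry in both its row and its column. If at least $m-1$ sources are identified, then $C$ is *monomial*, that is, a scaled permutation matrix.

Finally, a *turn* is a matrix

$$R=I+(\omega-1)fb^T,\qquad b^Tf=1. \tag{3}$$

It multiplies one linear output by $\omega$ and leaves a complementary hyperplane fixed. The coordinate turns are $D_i=I+(\omega-1)e_ie_i^T$. Every admissible $s$ satisfies $D_is\sim s$.

## 3 On the Identifiability of the Mixing Matrix

The following results are proven in the Appendix.

**Theorem 1:** *Let $\mathbb F=\mathbb C$ and $m\ge3$, and let $s$ be admissible.*

*(a) If a turn (3) satisfies $Rs\sim s$, then either $R=D_i$ for some $i$, or $f$ has at least two nonzero entries and every $s_i$ with $f_i\ne0$ is Rayleigh.*

*(b) If (2) holds with $s'$ admissible, then every non-Rayleigh source in $s$ is identified. In particular, $A'^{-1}A$ is monomial if at most one source is Rayleigh.*

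A circular source is Rayleigh exactly when it is Gaussian. For $m\geq3$ admissible circular sources, the condition for identifiability under arbitrary gains is therefore the same as the classical condition without gains.

**Theorem 2:** *Let $\mathbb F=\mathbb R$ and $m\ge5$, and let $s$ and $s'$ be admissible and satisfy (2). Then every non-Gaussian source in $s$ is identified. In particular, $A'^{-1}A$ is monomial if at most one source is Gaussian.*

The proofs use the fact that a second model supplies a second family of symmetries. If one of these leaves a source untouched, that source serves as a reference that restores the lost scale. If one of them involves every source, then it generates, together with the $D_i$, a continuous group. That group contains symmetries that do leave a source untouched.

Source symmetry is unnecessary when the gain stays constant for a few snapshots.

**Corollary 1:** *Suppose that each gain is shared by a block of $L$ snapshots, where either $\mathbb F=\mathbb C$, $m\ge3$, $L=8$, or $\mathbb F=\mathbb R$, $m\ge5$, $L=2$. Consider two models whose sources are independent and nonconstant and have a finite moment of some positive order. If the stacked blocks of the two models are related by $\sim$, then every non-Gaussian source is identified.*

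Here a complex source counts as Gaussian if its real and imaginary parts are jointly Gaussian.

## 4 A Gain-Invariant Robust Estimator

Theorem 1(a) suggests searching for outputs whose distribution is unchanged by the coordinate turns. For an invertible complex matrix $B$, put $y(k)=Bx(k)$ and

$$J_N(B)=\max_l\ \sup_{Q=Q^H}\left|\frac1N\sum_{k=1}^N\Big(1\{y^H(k)Qy(k)>0\}-1\{y^H(k)D_l^HQD_ly(k)>0\}\Big)\right|. \tag{4}$$

This cost does not depend on the gains or on the scaling of the rows of $B$. It needs no prewhitening and no threshold. Since it takes finitely many values, it has a minimizer.

**Theorem 3:** *Let $\mathbb F=\mathbb C$ and $m\ge3$, and let $s$ be admissible with at most one Rayleigh source. There are constants $K,\eta_0>0$, depending only on the law of $s$, with the following property. Suppose that at most $\varepsilon N$ of the snapshots (1) are replaced by arbitrary vectors, that $0<\delta<1$, and that*

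$$\eta:=\varepsilon+\sqrt{\frac{m^2+\log(1/\delta)}{N}}\le\eta_0 .$$

*Then, with probability at least $1-\delta$, every minimizer $\hat B$ of (4) gives a matrix $C=\hat BA$ that satisfies, after its rows are reordered,*

$$\max_l\ \sum_{i\ne l}\frac{|c_{li}|^2}{|c_{ll}|^2}\le K\eta^2. \tag{5}$$

The gains and outliers may be chosen after the sources have been drawn. The step from a minimum-distance cost to an outlier bound follows the principle of Donoho and Liu [10], while Theorem 1 is what makes the minimizer a separating matrix. We do not claim that (4) can be minimized quickly.

## 5 Examples

We now show why the assumptions are present. Random ingredients are independent unless stated otherwise.

**Two complex sources are not enough.** Let $s_1$ and $s_2$ be circular. Let $|s_1|^2$ be the product of a unit exponential variable and a Pareto variable with tail $r^{-2}$, $r\ge1$. Let $|s_2|^2$ have density $(1+r)e^{-r}/2$. Both sources have finite variance, and neither is Rayleigh. For imaginary $z$,

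$$E\{|s_1/s_2|^{2z}\}=\frac{2\,\Gamma(1+z)}{2-z}\cdot\frac{(2-z)\,\Gamma(1-z)}{2}=\Gamma(1+z)\Gamma(1-z).$$

This is also the value for two i.i.d. circular Gaussians. In both cases the ratio has an independent uniform phase. Hence $Us\sim s$ for every unitary $U$.

**Three real sources are not enough.** Let $u_1,u_2$ be uniform on $[-1,1]$, let $\sigma$ be a random sign, and let $\rho$ have density $r^2e^{-r}/2$. Then

$$(u_1,u_2,\sigma/\rho)\sim(\rho u_1,\rho u_2,\sigma).$$

The pair $(v_1,v_2)=(\rho u_1,\rho u_2)$ has density $e^{-\max(|v_1|,|v_2|)}/8$. Its half-sum and half-difference are therefore independent Laplace variables. We obtain two admissible models with no Gaussian source whose mixing matrices differ by a nonmonomial factor.

**Symmetry cannot be dropped for any $m\ge4$.** Let $\xi_1,\dots,\xi_4$ take values in $\mathbb Z+\frac14$ with probabilities proportional to $e^{-\xi^2}$. If $\sigma$ is a random sign, then $\sigma\xi$ has weights proportional to $e^{-\|\xi\|^2}$ on $\frac14\mathbf 1+\Lambda$, where

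$$\Lambda=\mathbb Z^4\cup(\mathbb Z^4+\tfrac12\mathbf 1).$$

The orthogonal matrix $U=I-\frac12\mathbf 1\mathbf 1^T$ has no zero entry. It preserves the lattice $\Lambda$ and maps $\frac14\mathbf 1$ to $\frac14\mathbf 1-\frac12\mathbf 1$. Thus $U\sigma\xi$ has the law of $\sigma\xi$, and $U\xi\sim\xi$.

Appending symmetric sources preserves this ambiguity. So does replacing $\xi_i$ by $s_i=\xi_i+jn_i$, where $n_i$ is a centered real Gaussian of variance $E\{\xi_i^2\}$. These complex sources are non-Rayleigh and satisfy $E\{s_i^2\}=0$, although they are not centered.

**The complex hypotheses cannot be replaced by the real ones.** Let $s_3,\dots,s_m$ be circular.

First, let $s_1=\pm1$ and $s_2=\pm j$ with random signs. Every value of $(s_1,s_2)$ is an eigenvector of every real rotation of these two coordinates, and the other sources absorb the resulting phase. Hence sign symmetry is not enough over $\mathbb C$.

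Second, let $s_1$ have Rayleigh amplitude and an independent 4-PSK phase, and let $s_2$ be a circular Gaussian of equal power. A common uniform phase turns them into i.i.d. Gaussians that are independent of the remaining sources. Hence "Rayleigh" cannot be replaced by "Gaussian" in Theorem 1.

## 6 Conclusions

For admissible sources, the lines through the snapshots determine the mixing matrix in two cases: three or more complex sources with at most one Rayleigh, and five or more real sources with at most one Gaussian. The complex dimension bound is sharp, and in the complex case the matrix can be estimated with error $O(N^{-1/2}+\varepsilon)$ whatever the gains are. We have not settled the case of four real sources. Additive noise and fast algorithms with the same generality also remain open.

## 7 Appendix

Throughout, $s$ is admissible and $m\ge3$. Over $\mathbb R$, "unitary" means orthogonal. Let $\mu$ be the law of the line through $s$, conditional on $s\ne0$, and define the closed group

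$$G=\{g\in GL_m(\mathbb F):\ |\det g|=1,\ gs\sim s\}.$$

Note that $gs\sim s$ is equivalent to $g\mu=\mu$. The first lemma uses an argument of Furstenberg [11].

**Lemma 1:** *If $|\det g_n|=1$ and $g_n\mu\to\mu$ weakly, then the sequence $g_n$ is bounded. Consequently, $G$ is compact, and it consists of unitary matrices after the sources are individually rescaled.*

*Proof:* Suppose that $g_n$ is unbounded. Along a subsequence, $g_n/\|g_n\|$ tends to a nonzero singular matrix with kernel $V$ and range $W$, and $g_nV$ tends to a subspace $V'$. The images under $g_n$ of a line outside $V$ approach $W$, and those of a line inside $V$ approach $V'$. Hence $\mu$ is supported on $V'\cup W$. Both subspaces are proper, and their dimensions add to $m$.

The support of $\mu$ contains the line through some $z$ with no zero entry. It therefore contains the lines through all the $D_iz$. We have

$$\sum_iD_iz=(m+\omega-1)z,\qquad m+\omega-1\ne0.$$

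The span of the $D_iz$ thus contains $z$, and then every $e_i$. So the $D_iz$ form a basis, which forces $\mathbb F^m=V'\oplus W$.

Suppose that $z\in V'$; the other case is identical. The displayed identity shows that the sum of those $D_iz$ that lie in $W$ belongs to $V'\cap W=\{0\}$. By linear independence, there are none. Then $V'$ contains a basis, a contradiction.

It follows that $G$ is compact, so it preserves an inner product. This inner product is diagonal, because every $D_i$ belongs to $G$. ∎

From now on, we use this scaling. Every turn in $G$ then has the form $R=I+(\omega-1)ff^H$ with $\|f\|=1$. We call $f$ its *root*.

For a random vector $v$ with a finite moment of some order $p>0$, define

$$M_v(t)=E\{1_{v\ne0}\,\|v\|^{jt}\},\qquad t\in\mathbb R.$$

The function $z\mapsto E\{1_{v\ne0}\|v\|^z\}$ is continuous on $0\le\operatorname{Re}z\le p$ and analytic inside this strip. By Schwarz reflection, two such transforms that agree on an interval agree everywhere. Likewise, $M_v$ is nonzero on a dense set unless $v=0$ almost surely.

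**Lemma 2:** *Let $(u,v)\sim(u',v')$, with $u$ independent of $v$ and $u'$ independent of $v'$. Suppose that $\|v\|$ and $\|v'\|$ have the same law, are not almost surely zero, and have a finite moment of positive order. Then $E\{\psi(u)\}=E\{\psi(u')\}$ for every bounded Borel $\psi$ that is invariant under scalars of modulus one.*

*Proof:* Let $\phi$ be bounded and invariant under all nonzero scalars, with $\phi(0)=0$. Apply the definition of $\sim$ to the function $\phi(u)(\|u\|/\|v\|)^{jt}$, taken to be zero if $u=0$ or $v=0$. Independence gives

$$E\{\phi(u)\|u\|^{jt}\}\,M_v(-t)=E\{\phi(u')\|u'\|^{jt}\}\,M_v(-t).$$

Cancel $M_v(-t)$ on a dense set and extend by continuity. By uniqueness of Fourier transforms, the line and the norm of $u$ have the same joint law as those of $u'$ away from zero. The masses at zero also agree. ∎

In particular, suppose that the root of a turn $R\in G$ has support $S\ne\{1,\dots,m\}$. Choose $l\notin S$. Then $(Rs_S,s_l)\sim(s_S,s_l)$, and Lemma 2 shows that

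$$Rs_S\ \text{ and }\ s_S\ \text{ have the same law up to a factor of modulus one.} \tag{6}$$

The next lemma treats roots of full support. Its final step is, over $\mathbb R$, a case of the theorem of Eaton and Perlman [12].

**Lemma 3:** *Let $m\ge3$ if $\mathbb F=\mathbb C$, and let $m\ge5$ if $\mathbb F=\mathbb R$. If $G$ contains a turn $R$ whose root $f$ has no zero entry, then $G$ contains every unitary turn.*

*Proof:* Let $\mathfrak g$ be the Lie algebra of $G$. We first show that it contains a nondiagonal matrix.

Let $\mathbb F=\mathbb C$. Choose $i$ with $|f_i|^2\le1/3$, and let $E$ be the plane spanned by $e_i$ and $f$. The matrices $D_i$ and $R$ fix $E^\perp$ pointwise. By conjugation, they act on $\mathfrak{su}(E)\cong\mathbb R^3$ as rotations through $90^\circ$. The cosine of the angle between their axes is $2|f_i|^2-1$, so the axes are neither parallel nor perpendicular.

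By the classification of finite rotation groups, a finite subgroup of $SO(3)$ with two different fourfold axes is octahedral, and its fourfold axes are perpendicular. Hence the closed group generated by $D_i$ and $R$ is infinite. Its determinants are fourth roots of unity, so its Lie algebra is a nonzero subspace of $\mathfrak{su}(E)$. This subspace is invariant under both rotations and must therefore be all of $\mathfrak{su}(E)$. In particular, it contains a nondiagonal matrix.

Let $\mathbb F=\mathbb R$. The reflections $D_1,\dots,D_m,R$ generate an irreducible group of rank $m\ge5$. A finite irreducible real reflection group of such rank has type A, B, D or E, and any two of its nonorthogonal unit roots have inner product at least $1/2$ in absolute value [13]. Finiteness would thus give $|f_i|\ge1/2$ for all $i$, contradicting $\|f\|=1$. Hence $G$ is infinite, and $\mathfrak g$ contains a nonzero skew-symmetric matrix.

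In either case, call distinct indices $i,k$ *linked* if $\mathfrak g$ contains $c\,e_ie_k^T-\bar c\,e_ke_i^T$ for every $c\in\mathbb F$. Let $\mathrm{Ad}\,D$ denote conjugation by $D$. The operator $(1-\mathrm{Ad}\,D_i)(1-\mathrm{Ad}\,D_k)$ preserves $\mathfrak g$. It multiplies entries $(i,k)$ and $(k,i)$ by $|1-\omega|^2$ and annihilates all others. A further conjugation by $D_i$ multiplies entry $(i,k)$ by $\omega$. Thus $i$ and $k$ are linked whenever some element of $\mathfrak g$ has a nonzero $(i,k)$ entry.

Commutators show that linking partitions the indices into classes. Choose a class $S$ with at least two elements and put $V=\mathbb F^S$. Every element of $\mathfrak g$ preserves $V$. Moreover, commutators show that $\mathfrak g$ contains $\mathfrak{su}(V)$, which we read as $\mathfrak{so}(V)$ in the real case. Conjugating by $R$, we see that it also contains $\mathfrak{su}(RV)$.

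Take a nonzero $x\in V\cap f^\perp$. Then $x=Rx\in RV$. The vector $x$ and its images under $\mathfrak{su}(RV)$ span $RV$, and they all lie in $V$. Hence $RV=V$. For $i\in S$, the vector $Re_i-e_i$ is a nonzero multiple of $f$, so $f\in V$. Since $f$ has full support, $V=\mathbb F^m$.

Therefore $G$ contains $SU(m)$, or $SO(m)$ in the real case. Conjugates of $D_1$ by this group give all unitary turns. ∎

**Proof of Theorem 1:** For (a), note that $R\in G$, and let $S$ be the support of its root. If $|S|=1$, then $R$ is a coordinate turn.

Suppose next that $2\le|S|<m$, so that (6) holds. We use Gaussian damping, a device from [14]. For $\lambda>0$, let $E_\lambda$ denote expectation after the law of $s_S$ is reweighted by $e^{-\lambda\|s_S\|^2}$ and normalized. Under this law, the entries remain independent and invariant under multiplication by $j$, and all their moments are finite. In particular, $E_\lambda\{s_i\}=E_\lambda\{s_i^2\}=0$. Expanding the fourth power gives

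$$E_\lambda\{|w^Hs_S|^4\}-2\big(E_\lambda\{|w^Hs_S|^2\}\big)^2=\sum_{i\in S}\kappa_i|w^He_i|^4, \tag{7}$$

where $\kappa_i=E_\lambda\{|s_i|^4\}-2(E_\lambda\{|s_i|^2\})^2$.

By (6) and the unitarity of $R$, the left side of (7) is unchanged when $w$ is replaced by $R^Hw$. A Hermitian operator on symmetric tensors is determined by its quadratic form on the tensors $w\otimes w$. Hence

$$\sum_{i\in S}\kappa_i\,(e_i\otimes e_i)(e_i\otimes e_i)^H=\sum_{i\in S}\kappa_i\,(Re_i\otimes Re_i)(Re_i\otimes Re_i)^H. \tag{8}$$

Both sides are spectral decompositions. If $\kappa_i\ne0$, comparison of their ranges places $Re_i\otimes Re_i$ in the span of the $e_k\otimes e_k$. This forces $Re_i$ to have only one nonzero entry.

However, $Re_i=e_i+(j-1)\bar f_if$. Its $i$th entry has imaginary part $|f_i|^2\ne0$, and its other entries in $S$ are also nonzero. Thus $\kappa_i=0$ for every $i\in S$ and every $\lambda>0$.

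In terms of $F(\lambda)=E\{e^{-\lambda|s_i|^2}\}$, this says that $FF''=2(F')^2$, or equivalently $(1/F)''=0$. Since $F(0)=1$ and $s_i$ is not almost surely zero, $F(\lambda)=1/(1+\beta\lambda)$ for some $\beta>0$. So $s_i$ is Rayleigh.

Finally, suppose that $|S|=m$. By Lemma 3, $G$ contains turns with roots supported on any chosen pair of indices. Since $2<m$, the preceding case shows that every source is Rayleigh. This proves (a).

For (b), we have $Cs\sim s'$, so each $R_l=C^{-1}D_lC$ is a turn in $G$. The corresponding projectors

$$\Pi_l=(R_l-I)/(\omega-1)=C^{-1}e_le_l^TC \tag{9}$$

sum to $I$. For each $i$, some $R_l$ therefore has a root with nonzero $i$th entry. If $s_i$ is not Rayleigh, part (a) gives $\Pi_l=e_ie_i^T$. Equivalently, $e_le_l^TC=Ce_ie_i^T$, which says that source $i$ is identified. ∎

**Proof of Theorem 2:** We use the Darmois–Skitovich theorem [15]: if two linear forms $\sum a_is_i$ and $\sum b_is_i$ in independent real variables are independent, then each $s_i$ with $a_ib_i\ne0$ is Gaussian. An admissible source is nonconstant, so any Gaussian obtained this way is nondegenerate.

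The matrices $C^{-1}D_lC$ belong to $G$, so the projectors (9) are orthogonal. Hence the rows of $C$ are mutually orthogonal. Rescale the entries of $s'$ so that $C$ is an orthogonal matrix. Its rows are then roots of turns in $G$, and the two models play symmetric roles.

Join row $l$ to column $i$ when $c_{li}\ne0$. After reordering, the connected components of this graph split $C$ into square orthogonal blocks $C_S$. We must show that every source in a block of size at least two is Gaussian.

*Blocks of size at least three.* Let $i$ belong to such a block. Some row $f$ has $f_i\ne0$ and is neither $\pm e_i$ nor of the form $(\pm e_i\pm e_k)/\sqrt2$. Indeed, a row $\pm e_i$ would give a block of size one. If all rows meeting column $i$ had the second form, there would be exactly two of them. Orthogonality would make their second indices equal, giving a block of size two.

If $f$ has full support, Lemma 3 allows us to replace it by $(3e_i+4e_k)/5$ for any $k\ne i$. We may thus assume that its support $S$ is proper. Put $R=I-2ff^T$. By (6) and symmetry, $Rs_S$ has the same law as $s_S$, so its entries are independent.

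The column $Re_i=e_i-2f_if$ has at least two nonzero entries. This is immediate if $|S|\ge3$, and it follows from $f_i^2\ne1/2$ if $|S|=2$. Hence $s_i$ is Gaussian. The same argument applies to the entries of $s'$ in this block.

*Blocks of size two.* Let $S$ be such a block. We claim that there is another block $T$ for which $\|s_T\|$ and $\|s'_T\|$ have the same law, after all of $s'$ is multiplied by a positive constant.

Suppose first that some block $T$ has size at least three. Then $C_Ts_T$ and $s'_T$ are centered nondegenerate Gaussian vectors with $C_Ts_T\sim s'_T$. The direction of such a vector with covariance $\Sigma$ has density proportional to $(x^T\Sigma^{-1}x)^{-|T|/2}$ on the sphere. The two covariances are therefore proportional, and the claim follows.

Otherwise, $m\ge5$ implies that there are at least three blocks $S,T,U$. We argue as in [7]. Because the blocks of $C$ preserve norms, the relation $Cs\sim s'$ gives

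$$M_{s_S}(t_1)M_{s_T}(t_2)M_{s_U}(t_3)=M_{s'_S}(t_1)M_{s'_T}(t_2)M_{s'_U}(t_3) \tag{10}$$

whenever $t_1+t_2+t_3=0$. Corresponding factors are equal and positive at zero, since the event that a block vanishes is invariant under gains.

Near zero, let $h_T$ be the continuous logarithm of $M_{s_T}/M_{s'_T}$ with $h_T(0)=0$, and define $h_S$ and $h_U$ likewise. Equation (10) becomes

$$h_S(t_1)+h_T(t_2)+h_U(-t_1-t_2)=0.$$

Setting each variable to zero in turn shows that $h_S(t)=h_T(t)=-h_U(-t)$. So $h_T$ is locally additive, and hence linear. Since $h_T(-t)=\overline{h_T(t)}$, we have $h_T(t)=j\beta t$ with $\beta$ real. After $s'$ is multiplied by $e^\beta$, the transforms $M_{s_T}$ and $M_{s'_T}$ agree near zero and therefore everywhere. This proves the claim.

Now apply Lemma 2 to $(C_Ss_S,C_Ts_T)\sim(s'_S,s'_T)$. Together with symmetry, it shows that $C_Ss_S$ has the law of $s'_S$ and so has independent entries. A connected orthogonal $(2\times2)$ block has no zero entry. Both sources in $S$ are therefore Gaussian. ∎

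**Proof of Corollary 1:** Taking the same linear combination of the snapshots in each model preserves $\sim$. We also use Cramér's theorem that independent summands of a Gaussian vector are Gaussian [15].

In the real case, $s(1)-s(2)$ is admissible, and its $i$th entry is non-Gaussian whenever $s_i$ is. Apply Theorem 2.

In the complex case, both

$$z=\sum_{k=1}^4j^ks(k)\qquad\text{and}\qquad\tilde z=\sum_{k=1}^8j^ks(k)$$

are admissible. The characteristic function $\Phi$ of $z_i$ is real, since $z_i$ is symmetric, and that of $\tilde z_i$ is $\Phi^2$.

Suppose that both $z_i$ and $\tilde z_i$ are Rayleigh. The second has twice the power of the first. The averages of $\Phi$ and $\Phi^2$ over a centered circle of radius $r$ are then $e^{-\beta r^2}$ and $e^{-2\beta r^2}$ for some $\beta>0$. So $\Phi$ has zero variance on each circle and equals $e^{-\beta r^2}$ there. By Cramér's theorem, $s_i$ is Gaussian.

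A non-Gaussian source is thus non-Rayleigh in at least one of the two combinations, and Theorem 1(b) identifies it. ∎

**Proof of Theorem 3:** The rescaling in Lemma 1 affects only the constants. Below, implied constants depend only on the law $P$ of $s$. Define

$$d(P_1,P_2)=\sup_{Q=Q^H}\big|P_1\{x^HQx>0\}-P_2\{x^HQx>0\}\big|.$$

This pseudometric ignores gains and is invariant under a common invertible linear map. Its test sets are the positivity sets of a real function space of dimension $m^2$, so their VC dimension is at most $m^2$.

By the VC inequality [16], with probability at least $1-\delta$, the uncorrupted empirical law is within an absolute constant times $\sqrt{(m^2+\log(1/\delta))/N}$ of the law of $As$ in $d$. Replacing snapshots adds at most $\varepsilon$. On this event, $J_N$ is uniformly within $O(\eta)$ of its population version, which vanishes at $A^{-1}$. For $C=\hat BA$ and $R_l=C^{-1}D_lC$, it follows that

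$$\Pr\{s\ne0\}\,d(\mu,R_l\mu)=d(P,R_lP)=O(\eta)\quad\text{for all }l. \tag{11}$$

We next show that, for some $c>0$,

$$d(\mu,g\mu)\ge c\min\{1,\operatorname{dist}(g,G)\}\quad\text{whenever }|\det g|=1. \tag{12}$$

Every polynomial $\phi$ in the entries of $xx^H/\|x\|^2$ is a finite linear combination of powers of functions $x^HQx/\|x\|^2$. The upper level sets of these functions are test sets for $d$. Integrating over levels gives

$$\Big|\int\phi\,d\mu_1-\int\phi\,d\mu_2\Big|\le K_\phi\,d(\mu_1,\mu_2). \tag{13}$$

These polynomials are dense in the $C^1$ functions on projective space. In particular, convergence in $d$ implies weak convergence.

Suppose that (12) fails along a sequence $g_n\notin G$, with the ratio of $d(\mu,g_n\mu)$ to $\min\{1,\operatorname{dist}(g_n,G)\}$ tending to zero. By Lemma 1, the sequence is bounded and all its limit points lie in $G$. The inverse function theorem lets us write $g_n=e^{X_n}h_n$, where $h_n\in G$ and $X_n\to0$ is orthogonal to $\mathfrak g$ within $\{X:\operatorname{Re}\operatorname{tr}X=0\}$. Then

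$$d(\mu,e^{X_n}\mu)/\|X_n\|\to0.$$

Pass to a subsequence with $X_n/\|X_n\|\to X$. By (13),

$$\frac{d}{d\tau}\Big|_{\tau=0}\int\phi(e^{\tau X}x)\,d\mu=0$$

for every polynomial $\phi$, and hence for every $C^1$ function. Applying this to $\phi\circ e^{\tau X}$ shows that the flow $e^{\tau X}$ preserves $\mu$. Thus $X\in\mathfrak g$, although $X$ is a unit vector orthogonal to $\mathfrak g$. This contradiction proves (12).

Since at most one source is Rayleigh, Theorem 1(a) shows that the only turns in $G$ are the $D_i$. Conjugation by an element of $G$ permutes them, so every element of $G$ is monomial. By (11) and (12), if $\eta_0$ is small, each $R_l$ is within $O(\eta)$ of a unitary monomial matrix.

The eigenvalues of that matrix are close to $1$ or $j$. A permutation cycle of length at least two would contribute eigenvalues summing to zero, which is impossible for points close to $\{1,j\}$. The matrix is therefore diagonal.

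It follows that the projector $\Pi_l$ in (9) has off-diagonal entries of size $O(\eta)$. Its trace is one, so some diagonal entry, with index $i(l)$, has modulus at least $1/m$. Row $i(l)$ of $\Pi_l$ is a nonzero multiple of row $l$ of $C$. Hence

$$\sum_{k\ne i(l)}|c_{lk}|^2\big/|c_{l,i(l)}|^2=O(\eta^2).$$

Finally, $\Pi_l\Pi_{l'}=0$ for $l\ne l'$. If $i(l)=i(l')$, the corresponding diagonal entry of this product would have modulus at least $m^{-2}-O(\eta^2)$, which is positive for small $\eta_0$. So $l\mapsto i(l)$ is a permutation, and (5) follows. ∎
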